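\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Pnu}{\mathcal{P}_{\mathrm{nuis}}}
\newcommand{\Pca}{\mathcal{P}_{\mathrm{cate}}}

\title{\bf Minimax subgroup identification when smoothness\\ holds only near the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set of units whose conditional average treatment effect (CATE) exceeds a threshold can be estimated at a rate that depends only on smoothness in a band around the threshold, as long as the width $\eta$ of the band is fixed. We study how thin the band can be. We assume that the covariate density is known and bounded above and below, and that the CATE stays away from the threshold at the edge of the support. First, we let the propensity score and the outcome regression be $\alpha$- and $\beta$-smooth on the band and proportionally rougher elsewhere, with a CATE that has smoothness $\gamma>1$ and crosses the threshold with nonzero gradient. For $\alpha+\beta>1$ we find the minimax rate for every $\eta\in[0,1]$, with no logarithmic gap. If the nuisance functions are rough enough off the band, then at $\eta=0$ the usable smoothness of the CATE drops to $\min(\gamma,\alpha+\beta)$ in exactly one direction. For $\alpha+\beta\le1$ the rate exponent can be arbitrarily close to zero. Second, we localize the smoothness of the CATE instead, under a margin condition with exponent $\xi$. For $\gamma\le2$ the fixed-band rate is still attained at $\eta=0$. For $\gamma>2$ we obtain a slower rate, in which $d/\gamma$ is replaced by $d/\gamma+\xi(1-2/\gamma)$. We prove that it is minimax for thin bands when $\xi\in\{1/2,1\}$, $d\ge2\xi$, the CATE has smoothness at most two off the band, and either $\alpha+\beta\le2$ or $d\le4+2\xi$.
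\end{abstract}

\section{Introduction}

A common aim in the study of effect heterogeneity is to find the units that gain most from a treatment. Let $Y$ be an outcome, $A$ a binary treatment and $X$ a vector of $d$ covariates. In the absence of unmeasured confounding, the CATE equals $\tau(x)=\E(Y\mid A=1,X=x)-\E(Y\mid A=0,X=x)$. For a given threshold $\theta$, the subgroup of interest is
\[
\Gamma=\{x:\tau(x)>\theta\}.
\]
\citet{bkk} study the minimax estimation of $\Gamma$. Suppose that the propensity score is $\alpha$-smooth, the control regression is $\beta$-smooth, and a margin condition holds with exponent $\xi$. If $\tau$ is $\gamma$-smooth and the covariate density is estimated well enough, they show that thresholding the Lp-R-Learner of \citet{kbrw} has risk of order at most $r_n(\gamma,s)^{1+\xi}$, where
\begin{equation}\label{eq:rn}
r_n(\gamma,s)=\max\left\{n^{-\frac{\gamma}{2\gamma+d}},\ n^{-1/\left(1+\frac d{4s}+\frac d{2\gamma}\right)}\right\},\qquad s=\frac{\alpha+\beta}2 .
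\end{equation}
They prove a matching lower bound when $\xi\gamma\le d$ and the second term dominates.

An attractive feature of this result is that it is local. The CATE has to be $\gamma$-smooth only on the band $D(\eta)=\{x:|\tau(x)-\theta|\le\eta\}$, and any positive smoothness is enough elsewhere. A footnote to their Definition 3 suggests localizing the smoothness of the nuisance functions in the same way. The width $\eta$ does not appear in the rate, but the proof needs it to exceed a negative power of $\log n$. The units that are hard to classify lie in a band whose width is a negative power of $n$. It is therefore natural to ask whether the assumptions can be confined to such a band, or even to the surface $\{\tau=\theta\}$.

The band model comes from the work of \citet{rv} on density level sets, which builds on \citet{at}. Their general upper bound also applies beyond a sample size that depends on $\eta$. Another line of work places smoothness on the boundary of the set and not on the regression function \citep{mt}. For the CATE itself, \citet{hl} recently proved the pointwise lower bound of \citet{kbrw} under a uniform design and showed that a rough, unknown design can be harder, while \citet{ln} study global losses. Both papers assume the same smoothness everywhere. We know of no minimax results for a shrinking band.

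\subsection{Our contribution}

We treat the two kinds of localization separately. Throughout, the covariate density is known and bounded above and below, and $\tau$ stays away from $\theta$ at the edge of the support.

We first localize the nuisance functions, which have proportionally lower smoothness off the band, with average $s'$. We assume that $\gamma>1$ and that $\tau$ crosses $\theta$ with nonzero gradient. For $\alpha+\beta>1$, Theorems \ref{thm:up1} and \ref{thm:low1} give the minimax rate for every $\eta\in[0,1]$. If $\alpha+\beta<\gamma$ and $s'$ is small, the fixed-band rate holds if and only if $\eta\gtrsim r_n(\gamma,s)^{1/\gamma}$. At $\eta=0$ the rate is then obtained from \eqref{eq:rn} by the substitution
\[
\frac d\gamma\quad\longrightarrow\quad\frac{d-1}\gamma+\frac1{\alpha+\beta},
\]
and it does not deteriorate further as $s'\to0$. It is attained by fitting polynomials on thin curved windows chosen from the data. If $\alpha+\beta\le1$, the minimax exponent at $\eta=0$ tends to zero with $s'$ (Proposition \ref{prop:collapse}).

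We then localize the CATE, with no gradient condition, as in the model of \citet{bkk}. For $\gamma\le2$, their rate can be attained when $\tau$ is $\gamma$-smooth only on $\{\tau=\theta\}$. For $\gamma>2$, we attain the rate given by the substitution
\[
\frac d\gamma\quad\longrightarrow\quad\frac d\gamma+\xi\Big(1-\frac2\gamma\Big)
\]
(Theorem \ref{thm:up2}). Theorem \ref{thm:low2} gives a matching lower bound for thin bands when $\xi\in\{1/2,1\}$, $d\ge2\xi$, the CATE has smoothness at most two off the band, and either $s\le1$ or $d\le4+2\xi$. The lower bound has consequences even for randomized trials. For $\xi=1$ and $d\ge2$, the fixed-band rate there approaches $n^{-1}$ as $\gamma$ grows, whereas the thin-band rate is never faster than $n^{-2/3}$.

Our basic statistic is a second-order $U$-statistic of the type introduced by \citet{rltv} and localized by \citet{kbrw}. Our lower bounds use correlated random fluctuations of the nuisance functions, as in \citet{rtlv} and \citet{kbrw}. We combine them with a decomposition of the design into connected components, an idea used by \citet{sgwh} for variance estimation.

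\section{Notation}

We observe $n$ independent copies of $Z=(X,A,Y)$. The covariates have a known density $f$ on $\X=[0,1]^d$, with $\epsilon\le f\le1/\epsilon$. We write $\pi(x)=\Pb(A=1\mid X=x)$ and $\mu_a(x)=\E(Y\mid A=a,X=x)$, and we assume $\epsilon\le\pi\le1-\epsilon$ and $|Y-\theta A|\le1$. Replacing $Y$ by $Y-\theta A$ leaves $\pi$ and $\mu_0$ unchanged, so from now on $\theta=0$. The Lebesgue measure of a set $B$ is $|B|$.

\begin{definition}[Smoothness at a point]
A function $g$ is $\beta$-smooth at $x_0$ if there is a polynomial $g_{x_0}$ of degree less than $\beta$ such that $|g(x)-g_{x_0}(x)|\le L\|x-x_0\|^\beta$ for all $x\in\X$.
\end{definition}

For bounded $g$, requiring this inequality only on a ball of fixed radius, as \citet{bkk} and \citet{rv} do, changes only the value of $L$. The polynomial $g_{x_0}$ is bounded on $\X$, so its coefficients are bounded.

We use the same loss as \citet{bkk}. The minimax risk over a model $\mathcal P$ is
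\[
\Rn(\mathcal P)=\inf_{\widehat\Gamma}\sup_{P\in\mathcal P}\E_P\{d_H(\widehat\Gamma,\Gamma)\},\qquad d_H(\widehat\Gamma,\Gamma)=\int_{\widehat\Gamma\Delta\Gamma}|\tau(x)|f(x)\,dx .
\]
Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$ or $\eta$. All statements hold for $n\ge n_0$, where $n_0$ does not depend on $\eta$. Splitting the data into a fixed number of independent samples affects only constants.

\section{Estimation}

\subsection{Models \& setup}

\begin{definition}[Band models]\label{def:model}
Fix $\xi\ge0$ and positive orders $\gamma'\le\gamma$, $\alpha'\le\alpha$, $\beta'\le\beta$. Put $s=(\alpha+\beta)/2$ and $s'=(\alpha'+\beta')/2$. For $\eta\in[0,1]$, consider the distributions such that:
\begin{enumerate}
\item $\tau,\pi,\mu_0$ are $\gamma$-, $\alpha$- and $\beta$-smooth at every point of $D(\eta)=\{|\tau|\le\eta\}$;
\item they are $\gamma'$-, $\alpha'$- and $\beta'$-smooth at every other point;
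\item $\Pb\{0<|\tau(X)|<y\}\le c_0y^\xi$ for all $y>0$;
\item $|\tau|\ge\epsilon$ on the boundary of $\X$.
\end{enumerate}
The model $\Pnu(\eta)$ has $\gamma'=\gamma>1$, $\xi=1$ and $\alpha'/\alpha=\beta'/\beta$, and it also requires $|\tau|+\|\nabla\tau\|\ge\epsilon$ everywhere. The model $\Pca(\eta)$ has $\alpha'=\alpha$ and $\beta'=\beta$.
\end{definition}

It is convenient to express rates through
\[
N(t;s)=\min\{n,\ n^2t^{d/(2s)}\},
\]
which acts as the sample size available once the confounding bias is held to order $t$. The rate $r_n(\gamma,s)$ is the solution of $t^{2+d/\gamma}N(t;s)=1$.

For a target accuracy $t$, let $\Phi(y)=t\min\{1,(t/y)^{1+\xi}\}$ for $y>0$ and $\Phi(0)=0$. Summing the margin condition over dyadic values of $|\tau|/t$ gives
\begin{equation}\label{eq:Phi}
\int_\X\Phi(|\tau|)\lesssim t\sum_{k\ge0}2^{-k(1+\xi)}(2^{k+1}t)^\xi\lesssim t^{1+\xi}.
\end{equation}
In particular, an estimator has risk $O(t^{1+\xi})$ if
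\begin{equation}\label{eq:point}
\Pb(x\in\widehat\Gamma\Delta\Gamma)\lesssim\{t/|\tau(x)|\}^{2+\xi}\quad\text{whenever }\tau(x)\ne0 .
\end{equation}

Both of our estimators are built from one statistic. Let $\ell=\lceil\max(\alpha,\beta,\gamma)\rceil^2$ and $\delta\lesssim n^{-1/d}$. Take disjoint boxes in $\X$, called cells, each with volume of order $\delta^d$. Let $K$ be the orthogonal projection in $L_2(dx)$ onto functions that are polynomials of degree at most $2\ell$ on each cell and vanish elsewhere, and let $K(x,y)$ be its kernel. Let $g$ be a bounded function that is a polynomial of degree at most $\ell$ on each cell and vanishes outside a union $B$ of cells. For a bounded variable $U=U(Z)$, set
\[
H(Z_1,Z_2)=\frac{g(X_1)A_1}{f(X_1)}\left\{U_1-\frac{K(X_1,X_2)U_2}{f(X_2)}\right\},\qquad\nu(g,U)=\E H(Z_1,Z_2).
\]
Fix a large integer $M\ge2+\xi$. Split the sample into $2M-1$ equal blocks and average $H$ over the ordered pairs of distinct observations in each block. Let $\widehat\nu(g,U)$ be the median of these averages.

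\begin{lemma}\label{lem:nu}
Suppose that, on each cell, $\pi$ and $\mu_0$ are uniformly within $e_\pi$ and $e_\mu$ of polynomials of degree at most $\ell$. Then, for every bounded function $p$ and every $y>0$,
\begin{align}
\Big|\nu\{g,Y-Ap(X)\}-\int g\,\pi(1-\pi)(\tau-p)\Big|&\lesssim e_\pi\int_B(e_\mu+|\tau-p|),\label{eq:bias}\\
\Pb\{|\widehat\nu(g,U)-\nu(g,U)|\ge y\}&\lesssim\Big(\frac{|B|}{n^2\delta^dy^2}\Big)^M.\label{eq:tail}
\end{align}
\end{lemma}

Now let $B$ be a box. Let $\rho=(\rho_i)$ be a basis of the polynomials of degree at most $\ell$ that is orthonormal for the uniform distribution on $B$, extended by zero outside $B$. Define
\[
\widehat Q_{ij}=\frac{\widehat\nu\{\rho_i,A\rho_j(X)\}}{|B|},\qquad\widehat R_i=\frac{\widehat\nu(\rho_i,Y)}{|B|},\qquad\widehat\tau_B=\rho^T\widehat Q^{-1}\widehat R .
\]
We truncate $\widehat\tau_B$ to $[-2,2]$ and set it to zero if $\widehat Q$ is singular. This is a version of the Lp-R-Learner that uses the known density and no preliminary nuisance estimates.

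\begin{lemma}\label{lem:fit}
In the setting of Lemma \ref{lem:nu}, suppose that $e_\pi$ is below a small constant and that $\tau$ is within $e_\tau\le1$ of a polynomial of degree at most $\ell$ on $B$. Then there is a random variable $\zeta_B$ such that
\[
\sup_B|\widehat\tau_B-\tau|\lesssim e_\tau+e_\pi e_\mu+\zeta_B,\qquad\Pb(\zeta_B\ge y)\lesssim(n^2\delta^d|B|y^2)^{-M}.
\]
\end{lemma}

\subsection{Bound on estimation error using curved windows}

In $\Pnu(\eta)$, the nuisance functions can produce a bias of order $w^{2s}$ at distance $w$ from the band. To reach accuracy $t$, we therefore use only observations within distance of order $\eta\vee t^{1/(2s)}$ of the surface $\{\tau=0\}$. Along the surface, the usual bandwidth $t^{1/\gamma}$ is available. Accordingly, let $t_n(\eta)$ be the solution $t$ of
\begin{equation}\label{eq:tn}
t^2\,N(t;s)\;t^{(d-1)/\gamma}\,\min\big\{t^{1/\gamma},\ \eta\vee t^{1/(2s)}\big\}=1 .
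\end{equation}
The difficulty is that the surface is unknown, and estimates computed away from it are biased. When $2s>1$, however, the bias $w^{2s}$ is small relative to the CATE itself, which is of order $w$. A misplaced window is then revealed by a large fitted effect.

\begin{definition}[Curved-window estimator]\label{def:window}
Let $t=t_n(\eta)$, $h=t^{1/\gamma}$, $\delta=\min\{t^{1/(2s)},n^{-1/d}\}$ and $w=c_w\min\{h,\eta\vee t^{1/(2s)}\}$, for a small constant $c_w$. A window at $x$ is a set
\[
S=\{x+y:\ \|y_{-i}\|_\infty\le h,\ |y_i-q(y_{-i})|\le w\}.
\]
Here $i$ is a coordinate, and $q$ is a polynomial of degree less than $\gamma$ with $q(0)=0$ and coefficients in $t\mathbb Z\cap[-C_q,C_q]$, for a large constant $C_q$. The volume-preserving map $y_i\mapsto y_i-q(y_{-i})$ turns $S$ into a box. Define $\widehat\tau_S$ by fitting on this box, using cells with sides of order $\delta$.
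\begin{enumerate}
\item On a first sample, choose the window $\widehat S$ at $x$ that minimizes $\sup_S|\widehat\tau_S|$.
\item Refit on $\widehat S$ with a second sample, and put $x$ in $\widehat\Gamma$ if the fitted value at $x$ is positive.
\end{enumerate}
All windows at points of $[Ch,1-Ch]^d$ lie in $\X$ for a suitable $C$. Any other point receives the label of the nearest point of this cube.
\end{definition}

Smoothing along estimated contours is a familiar idea in image processing \citep{lm}. Its purpose here is to avoid confounding bias.

\begin{theorem}\label{thm:up1}
If $\alpha+\beta>1$, then for all $\eta\in[0,1]$,
\[
\Rn\{\Pnu(\eta)\}\lesssim\min\{t_n(\eta),\,r_n(\gamma,s')\}^2 .
\]
\end{theorem}

The first term is attained by Definition \ref{def:window}. The second is attained by ignoring the additional smoothness on the band.

\subsection{Bound on estimation error using a tested fit}

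In $\Pca(0)$, a small cube falls into one of two cases. If it contains a zero of $\tau$, then $\tau$ is close to a polynomial on it. If it does not, a polynomial fit may be poor, but $\tau$ has constant sign. We therefore give each cube a constant label and let the fit override this label only after passing a test. The test threshold plays the role of the complexity penalty in tree estimators \citep{wn}. Define $\bar\gamma\le\gamma$ by
\[
\frac d{\bar\gamma}=\frac d\gamma+\xi\Big(1-\frac2\gamma\Big)_+ .
\]

\begin{definition}[Tested fit]\label{def:test}
Let $t=r_n(\bar\gamma,s\wedge1)$ and $\Lambda=t^{1+d/\bar\gamma}$. Partition $\X$ into cubes of side $h\asymp t^{1/\gamma}$. Partition these into cubic cells of side $\delta\asymp\min\{t^{1/(2(s\wedge1))},n^{-1/d}\}$. For each cube $\Cu$, let $\Cu_k$ be the concentric cube of side $kh$. Fits use a first sample, and the statistics in steps 1 and 3 use a second.
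\begin{enumerate}
\item The default label of $\Cu$ is positive if $\widehat\nu(\one_\Cu,Y)>0$ and negative otherwise. If $\Cu_9\not\subset\X$, keep this label.
\item Otherwise compute $\widehat\tau=\widehat\tau_{\Cu_9}$. Let $\mathcal I$ be the set of cells in $\Cu_5$ on which $\widehat\tau\le0$ somewhere. For $I\in\mathcal I$, let $I'$ minimize $\sup_{I'}\widehat\tau$ over the block of $5^d$ cells centered at $I$. Put $g=\sum_{I\in\mathcal I}\{\one_I+(8/\epsilon)\one_{I'}\}$.
\item If the default is positive, label the points of $\Cu$ by the sign of $\widehat\tau$ when $\widehat\nu(g,Y)<-\Lambda$, and keep the default otherwise. If the default is negative, carry out steps 2 and 3 with all signs reversed.
\end{enumerate}
The estimate $\widehat\Gamma$ is the set of points with a positive label.
\end{definition}

\begin{theorem}\label{thm:up2}
For all $\eta\in[0,1]$, the tested fit satisfies
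\[
\sup_{\Pca(\eta)}\E\{d_H(\widehat\Gamma,\Gamma)\}\lesssim r_n(\bar\gamma,s\wedge1)^{1+\xi}.
\]
If $\gamma\le2$, the right side equals $r_n(\gamma,s)^{1+\xi}$.
\end{theorem}

The last statement holds because the first term in \eqref{eq:rn} dominates whenever $s\ge\gamma/2$. Thus, for $\gamma\le2$, the band can be reduced to the surface $\{\tau=0\}$ without changing the rate.

\section{Minimax lower bounds}

The lower bounds hold for every admissible density $f$. They assume that $L$, $1/\epsilon$ and $\epsilon c_0$ exceed a constant that depends only on $d$ and the smoothness orders.

\begin{theorem}\label{thm:low1}
If $\alpha+\beta>1$, then for all $\eta\in[0,1]$,
\[
\Rn\{\Pnu(\eta)\}\gtrsim\min\{t_n(\eta),\,r_n(\gamma,s')\}^2 .
\]
\end{theorem}

The construction fluctuates the nuisance functions at two frequencies, a lower one in a slab around the threshold and a higher one outside it. The two have the same amplitude, and together they mask one smooth perturbation of $\tau$.

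\begin{corollary}\label{cor:band}
Let $1<\alpha+\beta<\gamma$, and define $\gamma_0$ by $d/\gamma_0=(d-1)/\gamma+1/(\alpha+\beta)$. Suppose that $s'$ is small enough that $r_n(\gamma,s')\ge r_n(\gamma_0,s)$. Then $\Rn\{\Pnu(\eta)\}\asymp t_n(\eta)^2$, where
\[
t_n(\eta)=\begin{cases}
r_n(\gamma,s)&\text{if }\eta\ge r_n(\gamma,s)^{1/\gamma},\\[2pt]
r_n(\gamma_0,s)&\text{if }\eta\le r_n(\gamma_0,s)^{1/(2s)},\\[2pt]
\max\Big\{(n\eta)^{-1/\left(2+\frac{d-1}\gamma\right)},\ (n^2\eta)^{-1/\left(2+\frac d{2s}+\frac{d-1}\gamma\right)}\Big\}&\text{otherwise.}
\end{cases}
\]
In particular, the fixed-band rate $r_n(\gamma,s)^2$ is attainable if and only if $\eta\gtrsim r_n(\gamma,s)^{1/\gamma}$.
\end{corollary}

\begin{proof}
We have $t_n(\eta)\le t_n(0)=r_n(\gamma_0,s)$. Apply Theorems \ref{thm:up1} and \ref{thm:low1}, and solve \eqref{eq:tn} with its last factor equal to $t^{1/\gamma}$, $t^{1/(2s)}$ and $\eta$ in turn.
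\end{proof}

The rate in Corollary \ref{cor:band} does not depend on $s'$. The next result shows that no polynomial rate of this kind is possible at $\eta=0$ when $\alpha+\beta\le1$.

\begin{proposition}\label{prop:collapse}
If $\alpha+\beta\le1$, there is a constant $c>0$ such that $\Rn\{\Pnu(\eta)\}\gtrsim n^{-8s'/d}$ for all $\eta\le cn^{-4s'/d}$.
\end{proposition}

We now turn to the localization of the CATE.

\begin{theorem}\label{thm:low2}
Let $\gamma'\le2<\gamma$, $\xi\in\{1/2,1\}$ and $d\ge2\xi$. Put $t=r_n(\bar\gamma,s)$ if $s\le1$, and $t=n^{-\bar\gamma/(2\bar\gamma+d)}$ otherwise. There is a constant $c>0$ such that
\[
\Rn\{\Pca(\eta)\}\gtrsim t^{1+\xi}\qquad\text{for all }\eta\le ct .
\]
With $t=n^{-\bar\gamma/(2\bar\gamma+d)}$, the bound holds even if $\pi=1/2$ and $\mu_0=0$ are known.
\end{theorem}

In the construction, a smooth CATE dips to depth $t$ below the threshold along a quadratic valley. The negative region has width $\sqrt t$, which is much smaller than the bandwidth $t^{1/\gamma}$ exactly when $\gamma>2$. Filling in this thin region removes the zeros of $\tau$ there, and with them the smoothness requirement. Two derivatives are also a critical order in other problems involving nonnegative functions near their zeros \citep{pr,rsh}.

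\begin{corollary}\label{cor:cate}
Under the conditions of Theorem \ref{thm:low2}, suppose that $s\le1$ or $d\le4+2\xi$. Then $\Rn\{\Pca(\eta)\}\asymp r_n(\bar\gamma,s)^{1+\xi}$ for all $\eta\le c\,r_n(\bar\gamma,s)$.
\end{corollary}

\begin{proof}
For $s\le1$, Theorems \ref{thm:up2} and \ref{thm:low2} match. If $d\le4+2\xi$, then $d/2\le2+d/\bar\gamma$, because $d/\bar\gamma\ge\xi$. This gives $r_n(\bar\gamma,s)=n^{-\bar\gamma/(2\bar\gamma+d)}$ for all $s\ge1$.
\end{proof}

These results do not contradict Corollary 1 of \citet{bkk}, where $\eta$ is fixed. They show that its rate cannot in general hold uniformly in $\eta>0$, whichever estimator is used.

\begin{example}
Let $d=2$, $\gamma=4$ and $\alpha=\beta=\xi=1$. With a fixed band, the rate is $n^{-4/5}$. If the nuisance functions are Lipschitz only at the threshold and $s'$ is small, the minimax rate is $n^{-8/11}$. If instead the CATE is $4$-smooth only at the threshold and $2$-smooth elsewhere, with no gradient condition, it is $n^{-2/3}$.
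\end{example}

\section{Conclusions}

We have determined how far smoothness can be localized in two models for CATE level sets. Under a gradient condition, and with sufficiently rough nuisance functions off the band, the fixed-band rate needs a band as wide as the usual bandwidth when $1<\alpha+\beta<\gamma$. Smoothness of the CATE up to order two is needed only on the threshold surface. Beyond order two, restricting it to that surface has a polynomial cost in the cases covered by Corollary \ref{cor:cate}.

Several cases remain open. For $\Pnu(\eta)$ with $\alpha+\beta\le1$, we do not know the exact rate. For $\Pca(\eta)$ with $\gamma>2$, we do not claim that Theorem \ref{thm:up2} is sharp outside the range of Corollary \ref{cor:cate}, and we have not found the critical band width. Finally, our estimators use the covariate density and the parameters of the model, and the first also uses $\eta$. It would be useful to adapt to these quantities.

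\appendix

\section{Proofs of Lemmas \ref{lem:nu} and \ref{lem:fit}}

\paragraph{Lemma \ref{lem:nu}.}
By rescaling, $|K(x,y)|\lesssim1/|I|$ when $x$ and $y$ lie in the same cell $I$, and $K(x,y)=0$ otherwise. Hence $K$ is bounded in the supremum norm. For $U=Y-Ap(X)$, the regression of $U$ on $X$ is $m=\mu_0+\pi(\tau-p)$, and that of $AU$ is $\pi(\mu_0+\tau-p)$. Since $K$ is self-adjoint,
\[
\nu(g,U)=\int g\,\pi(1-\pi)(\tau-p)+\int_B\{g\pi-K(g\pi)\}\,m .
\]
On each cell, $g\pi$ is within $O(e_\pi)$ of a polynomial of degree at most $2\ell$, so $|g\pi-K(g\pi)|\lesssim e_\pi$. By orthogonality, we may subtract from $m$ the polynomial that approximates $\mu_0$ on the cell. This proves \eqref{eq:bias}.

Up to additive constants, $\E(H\mid Z_1)$ and $\E(H\mid Z_2)$ are bounded and vanish when the covariate is outside $B$. Also, $\E H^2\lesssim|B|+\iint_{B\times B}K^2\lesssim|B|/\delta^d$. By the Hoeffding decomposition, each block average has variance of order at most
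\[
\frac{|B|}n+\frac{|B|}{n^2\delta^d}\lesssim\frac{|B|}{n^2\delta^d}.
\]
The median deviates by $y$ only if at least $M$ blocks do. Chebyshev's inequality and the independence of the blocks give \eqref{eq:tail}. \qed

\paragraph{Lemma \ref{lem:fit}.}
Define $Q$ and $R$ with $\nu$ in place of $\widehat\nu$. Let $\zeta_B$ be the largest absolute entry of $\widehat Q-Q$ and $\widehat R-R$. The $\rho_i$ are bounded whatever the shape of $B$, so \eqref{eq:tail} gives the tail bound. By \eqref{eq:bias} with $Y$ replaced by zero, $Q$ is within $O(e_\pi)$ of $|B|^{-1}\int\rho\rho^T\pi(1-\pi)$, whose eigenvalues are at least $\epsilon/2$.

Write the polynomial approximating $\tau$ as $p=\rho^Tv$, where $\|v\|\lesssim1$. By \eqref{eq:bias} and the linearity of $\nu$, we have $\|R-Qv\|\lesssim e_\tau+e_\pi e_\mu$. If $\zeta_B$ is below a small constant, then $\widehat Q^{-1}$ is bounded, and the claim follows from $\widehat Q^{-1}\widehat R-v=\widehat Q^{-1}(\widehat R-\widehat Qv)$. Otherwise it follows from the truncation. \qed

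\section{Proof of Theorem \ref{thm:up1}}

For the second term of the minimum, take $t=r_n(\gamma,s')$. Threshold $\widehat\tau_B$ on a grid of cubes $B$ with side of order $t^{1/\gamma}$, using $\delta\asymp\min\{t^{1/(2s')},n^{-1/d}\}$. Then $e_\tau+e_\pi e_\mu\lesssim t$ and $n^2\delta^d|B|\asymp t^{-2}$, so Lemma \ref{lem:fit} gives \eqref{eq:point}.

For the first term, use the notation of Definition \ref{def:window}. Equation \eqref{eq:tn} implies $nh^d\ge1$. Hence $\delta\lesssim w\le h$, and the required cells exist. It also gives $n^2\delta^d|S|\asymp t^{-2}$. Since $\gamma>1$ and $2s>1$, the ratio $t/w$ is at most a constant times a fixed positive power of $t$, and $t\le t_n(0)\to0$. Fix $x\in[Ch,1-Ch]^d$, and write $m_S=\sup_S|\tau|$ for a window $S$ at $x$.

\paragraph{Step 1: Error on a given window.}
Any $x'$ with $|\tau(x')|\le\epsilon/2$ lies within $4|\tau(x')|/\epsilon$ of a zero of $\tau$. To see this, minimize $|\tau(y)|+\epsilon\|y-x'\|/4$ over $y\in\X$. The minimizer has $|\tau|\le\epsilon/2$, so it is an interior point. If it were not a zero, then $\|\nabla\tau\|\le\epsilon/4$ there, contrary to the gradient condition.

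The map that straightens $S$ is bi-Lipschitz. It turns polynomials of degree less than $\max(\alpha,\beta,\gamma)$ into polynomials of degree at most $\ell$. So Lemma \ref{lem:fit} applies with $e_\tau\lesssim h^\gamma=t$, and each cell has diameter $O(\delta)$ in the original coordinates. We bound the best approximation errors $e_\pi,e_\mu$ in three ways.
\begin{itemize}
\item Expanding at a point of the cell always gives $e_\pi\lesssim\delta^{\alpha'}$ and $e_\mu\lesssim\delta^{\beta'}$.
\item If $m_S\le\eta$, the same expansion gives $e_\pi e_\mu\lesssim\delta^{2s}\le t$.
\item If $m_S\le\epsilon/2$, expanding at a nearby zero of $\tau$ gives $e_\pi e_\mu\lesssim(m_S+\delta)^{2s}$.
\end{itemize}
Therefore
\begin{equation}\label{eq:win}
\sup_S|\widehat\tau_S-\tau|\lesssim t+b(m_S)+\zeta_S,\qquad b(m)=\one(m>\eta)\min\{m^{2s},\delta^{2s'}\},
\end{equation}
with $\Pb(\zeta_S\ge y)\lesssim(t/y)^{2M}$. Since $2s>1$, bounding the minimum by a weighted geometric mean gives
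\begin{equation}\label{eq:rel}
b(m)\le m\,\delta^{2s'\{1-1/(2s)\}}=o(1)\,m\qquad\text{uniformly in }m .
\end{equation}

\paragraph{Step 2: Existence of a good window.}
We claim that some window $S_0$ has $m_{S_0}\le2|\tau(x)|+C_1w$, with $C_1$ independent of $c_w$. If $|\tau(x)|\ge\epsilon/2$, any window will do, since $\tau$ is Lipschitz.

Otherwise, some partial derivative of the polynomial $\tau_x$ at $x$, say the $i$th, has absolute value at least $\epsilon/(2\sqrt d)$. Solve $\tau_x(x+y)=\tau(x)$ for $y_i$ as a power series in $y_{-i}$, and let $q$ consist of the terms of degree less than $\gamma$. The coefficients of $q$ are bounded, and $\tau_x(x+y)-\tau(x)=O(\|y_{-i}\|^{\lceil\gamma\rceil})$ on its graph. Rounding the coefficients to $t\mathbb Z$ gives a window on which $|\tau-\tau(x)|\lesssim t+w$. Since $t=o(w)$, the claim follows.

\paragraph{Step 3: The selected window.}
The number of windows at $x$ is at most a fixed power of $1/t$. For $M$ large enough, a union bound shows that $\max_S\zeta_S\le\sqrt{tw}=o(w)$ on the first sample, with probability $1-O(t^3)$. On this event, \eqref{eq:win} and \eqref{eq:rel} give
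\[
\Big|\sup_S|\widehat\tau_S|-m_S\Big|\le m_S/2+w\qquad\text{for all }S.
\]
Hence $m_{\widehat S}\le3m_{S_0}+4w\le C_2\{|\tau(x)|+w\}$, with $C_2\ge1$ independent of $c_w$. Choose $c_w=1/(2C_2)$.

If $|\tau(x)|\le w$, then $m_{\widehat S}\le\eta\vee t^{1/(2s)}$, so $b(m_{\widehat S})\le t$. If $|\tau(x)|>w$, then \eqref{eq:rel} gives $b(m_{\widehat S})=o(1)|\tau(x)|$. In both cases, the second fit has error at most $|\tau(x)|/2+C(t+\zeta_{\widehat S})$ at $x$, where $\zeta_{\widehat S}$ now refers to the second sample. Thus $x$ is misclassified with probability $O\{t^3+(t/|\tau(x)|)^3\}$, which is \eqref{eq:point} with $\xi=1$.

A point outside $[Ch,1-Ch]^d$ has the same sign of $\tau$ as the point whose label it receives, and $|\tau|\ge\epsilon/2$ at both. So \eqref{eq:point} holds there as well. \qed

\section{Proof of Theorem \ref{thm:up2}}

Write $\nu(g)=\nu(g,Y)$. The tuning parameters satisfy
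\[
\delta^{2s}+\delta^2\lesssim t,\qquad n^2\delta^d\asymp1/(t\Lambda),\qquad\Lambda\lesssim th^d .
\]
By \eqref{eq:bias}, every cell $I$ satisfies
\begin{equation}\label{eq:cell}
\int_I\Big(\frac\epsilon4\tau_+-\tau_--Ct\Big)\le\nu(\one_I)\le\int_I\Big(\tau_+-\frac\epsilon4\tau_-+Ct\Big).
\end{equation}
The test functions in Definition \ref{def:test} satisfy $1\le g\lesssim1$ on their support $B$. Given the first sample, \eqref{eq:tail} yields
\begin{equation}\label{eq:dev}
\Pb\{|\widehat\nu(g)-\nu(g)|\ge y\}\lesssim(t\Lambda|B|/y^2)^M .
\end{equation}
We show that the expected loss on each cube $\Cu$ is $O\{\int_{\Cu_9\cap\X}\Phi(|\tau|)\}$, apart from an additional $O(\Lambda)$ on $O(h^{2\xi-d})$ cubes when $\gamma>2$. In that case $\Lambda h^{2\xi-d}\asymp t^{1+\xi}$. The cubes $\Cu_9$ have bounded overlap, so the theorem then follows from \eqref{eq:Phi}.

\paragraph{Step 1: Cubes with no nearby zero.}
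Suppose that $\tau$ has no zero in $\Cu_9\cap\X$, say $\tau>0$ there. By condition 4 of Definition \ref{def:model} and uniform continuity, this case includes all cubes with $\Cu_9\not\subset\X$. An error requires a negative default or the event $\widehat\nu(g)<-\Lambda$. Let $B$ be $\Cu$ for the first event and the support of $g$ for the second. Let $\bar\tau$ be the mean of $\tau$ on $B$. The corresponding loss is $O(|B|\bar\tau)$.

If $\bar\tau$ exceeds a large multiple of $t$, then by \eqref{eq:cell} the event requires a deviation of order at least $|B|\bar\tau+\Lambda$. For $B=\Cu$, this uses $\Lambda\lesssim th^d$. Since $(|B|\bar\tau+\Lambda)^2\ge|B|\bar\tau\Lambda$, the probability is $O\{(t/\bar\tau)^M\}$ by \eqref{eq:dev}. For every value of $\bar\tau$, the expected loss is therefore $O\{|B|\Phi(\bar\tau)\}$. By Markov's inequality, $0<\tau\le2\bar\tau$ on at least half of $B$. Hence $|B|\Phi(\bar\tau)\lesssim\int_B\Phi(\tau)$.

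\paragraph{Step 2: The mean of the test statistic near a zero.}
From now on, $\Cu_9$ contains a zero of $\tau$. On $\Cu_9$, the function $\tau$ is then within $O(t)$ of a polynomial with bounded coefficients. So it is within $O(t+r^2)$ of an affine function on any subcube of side $5r$. By Lemma \ref{lem:fit}, the variable $e=t+\sup_{\Cu_9}|\widehat\tau-\tau|$ satisfies $\Pb(e\ge y)\lesssim(t/y)^{2M}$. Consequently, for any constant $C$,
\begin{equation}\label{eq:e}
\E[e\,\one\{0<|\tau(x)|\le Ce\}]\lesssim\Phi(|\tau(x)|).
\end{equation}
This accounts for all points at which $\widehat\tau$ has the wrong sign. By symmetry, it remains to bound the loss on $\Cu\cap\{\tau<0,\ \widehat\tau\le0\}$ on the event $\mathcal F=\{\widehat\nu(g)\ge-\Lambda\}$.

We use the following observation at two scales. Let $I$ be a cube of side $r$ with $\inf_I\tau\le\Delta$. Suppose that $\tau$ is within $\Delta$ of an affine function on the block of $5^d$ such cubes centered at $I$. Then some cube $J$ of the block satisfies
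\begin{equation}\label{eq:geo}
\sup_J\tau\le-\sup_I|\tau|+6\Delta .
\end{equation}
Indeed, let $m\le2\Delta$ be the minimum of the affine function on $I$, and let $o$ be its oscillation there. Move two steps against its gradient in every coordinate. On the resulting cube, its maximum is $m-o\le-(|m|+o)+4\Delta$. Since $\sup_I|\tau|\le|m|+o+\Delta$, this proves \eqref{eq:geo}.

Write $u_I=\sup_I|\tau|$, $E=\bigcup_{I\in\mathcal I}I$ and $G=\sum_{I\in\mathcal I}|I|u_I$. Apply \eqref{eq:geo} to $I\in\mathcal I$ with $r=\delta$ and $\Delta\asymp e$. By the choice of $I'$, we get $\sup_{I'}\tau\le-u_I+Ce$. Then \eqref{eq:cell} gives $\nu(\one_I)+(8/\epsilon)\nu(\one_{I'})\le|I|(u_I-2u_I+C_3e)$ for some $C_3\ge1$. Thus
\begin{equation}\label{eq:mean}
\nu(g)\le-G+C_3e|E| .
\end{equation}
The support of $g$ has volume at most $2|E|$, and the loss that remains to be bounded is $O(G\one_{\mathcal F})$.

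\paragraph{Step 3: Steep cubes.}
Let $u=\sup_\Cu|\tau|$, and suppose that $u\ge C_4(t+h^2)$ for a large constant $C_4$. We may assume that $\tau<0$ somewhere in $\Cu$. By \eqref{eq:geo} with $r=h$, we have $\tau\le-u/2$ on some cube of side $h$ in $\Cu_5$. If $e\le cu$ for a small constant $c$, all cells of that cube belong to $\mathcal I$. Then $G\ge uh^d/2$, and \eqref{eq:mean} gives $\nu(g)+\Lambda\le-uh^d/4$. By \eqref{eq:dev} and the tail bound for $e$, we obtain $\Pb(\mathcal F)\lesssim(t/u)^{2M}$. The expected loss is of order at most
\[
(t/u)^{2M}\int_\Cu|\tau|\le\int_\Cu\Phi(|\tau|).
\]

\paragraph{Step 4: Flat cubes.}
Suppose now that $u<C_4(t+h^2)$. If $u\lesssim t$, the whole loss on $\Cu$ is $O\{\int_\Cu\Phi(|\tau|)\}$. This completes the proof for $\gamma\le2$.

The same argument applies if $\{\tau=0\}\cap\Cu_5$ has positive measure. At a Lebesgue density point $x_0$ of this set, the polynomial $\tau_{x_0}$ is zero. Otherwise its lowest homogeneous term, which has degree less than $\gamma$, would make $\tau$ nonzero on an open cone near $x_0$. Hence $u\lesssim h^\gamma\asymp t$.

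In the remaining cubes, $\gamma>2$ and $0<|\tau|\lesssim h^2$ almost everywhere. By the margin condition, there are $O(h^{2\xi-d})$ of them. Put $W=C_3e\,|\Cu_5\cap\{|\tau|\le2C_3e\}|$. Separating the cells with $u_I>2C_3e$ from the others gives
\[
C_3e|E|\le G/2+W .
\]
If $G\ge4(W+\Lambda)$, then \eqref{eq:mean} gives $\nu(g)+\Lambda\le-G/4$, and also $t|E|\le G$. By \eqref{eq:dev}, the conditional probability of $\mathcal F$ is then $O(\Lambda/G)$. It follows that $\E(G\one_{\mathcal F})\lesssim\E W+\Lambda$. Since $\tau\ne0$ almost everywhere in $\Cu_5$, \eqref{eq:e} gives $\E W\lesssim\int_{\Cu_5}\Phi(|\tau|)$. \qed

\section{Proofs of the lower bounds}

\subsection{Construction of the fluctuated distributions}

Let $t$ be the target accuracy and $u=ct$, where $c\le1$ is a small constant chosen last. Put
\[
h=t^{1/\gamma},\qquad\delta=u^{1/(2s)},\qquad\delta'=u^{1/(2s')},\qquad\bar a=\delta^\alpha=\delta'^{\,\alpha'},\qquad\bar b=\delta^\beta=\delta'^{\,\beta'},
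\]
so that $\bar a\bar b=u$. Let $\{\phi_l\}$ be a finite, possibly empty, family of functions with $\sigma^2=\sum_l\phi_l^2\le1$ and $\sum_l|\phi_l|\le2^{d+1}$. Let $V=\sum_l\lambda_l\phi_l$, where the $\lambda_l$ are independent uniform signs. Given functions with $|a|\le\bar a$, $|b|\le\bar b$ and $|\tau_0|\le1/2$, take $Y\in\{-1,1\}$ with
\begin{equation}\label{eq:mix}
\pi=\tfrac12+aV,\qquad\mu_0=-bV-2ab\sigma^2,\qquad\tau=\tau_0+4ab .
\end{equation}
The CATE does not depend on the signs. Averaging over them gives
\begin{equation}\label{eq:single}
\E_\lambda\pi=\tfrac12,\qquad\E_\lambda\{(1-\pi)\mu_0\}=0,\qquad\E_\lambda(\pi\mu_1)=\tfrac12\tau_0+2ab(1-\sigma^2).
\end{equation}
So, where $\sigma=1$, the law of a single observation does not depend on $(a,b)$.

Let $g_1,g_2,\ldots$ be finitely many functions with values in $[0,1]$ and disjoint supports. For a binary vector $\omega$, let $g_\omega=\sum_i\omega_ig_i$. Take $(a,b)=(\bar a,\bar bg_\omega)$ if $\alpha\le\beta$, and $(a,b)=(\bar ag_\omega,\bar b)$ otherwise. The CATE is then $\tau_\omega=\tau_0+4ug_\omega$. Let $P_\omega$ be the law of the whole sample, averaged over the signs. Call two points linked if some $\phi_l$ is nonzero at both, and let $v(x)=\Pb(X\text{ is linked to }x)$.

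\begin{lemma}\label{lem:hell}
Suppose that $n\sup v$ is below a small absolute constant. If $\omega$ and $\omega'$ differ only in coordinate $i$, the Hellinger distance satisfies
\[
\mathrm{Hel}^2(P_\omega,P_{\omega'})\lesssim u^2\int_{\{g_i\ne0\}}\big\{n\,\one(\sigma\ne1)+n^2v\big\}.
\]
\end{lemma}

\begin{proof}
Condition on the covariates, whose law is the same under both measures. Different connected components of the link graph involve disjoint sets of signs, so their responses are independent. The conditional squared Hellinger distance is therefore at most the sum of those of the components.

For a component of size $k$, the probability of the responses $(A_j,Y_j)_{j\le k}$ is
\[
4^{-k}\,\E_\lambda\prod_{j=1}^k\{1+2(2A_j-1)aV\}\,\{1+Y_jA_j\tau_0+Y_jab(4A_j-2\sigma^2)-Y_jbV\},
\]
where the functions in the $j$th factor are evaluated at $X_j$. For large $n$, this probability is at least $16^{-k}$, and each summand in the braces has absolute value at most one. Expand the product into $8^k$ terms. Terms with an odd number of factors $V$ have mean zero. Any other term that depends on $\omega$ either contains a factor $ab$, or contains the $\omega$-dependent one of $aV$ and $bV$ together with a second factor $aV$ or $bV$. The $\omega$-dependent amplitude is the smaller of $\bar a$ and $\bar b$, so the term is $O(u)$ in both cases.

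The component thus contributes $O(u^2C_5^k)$, for an absolute constant $C_5$. It contributes zero if it has no point in $\{g_i\ne0\}$. By \eqref{eq:single}, it also contributes zero if it is a single point with $\sigma=1$. The other single points give the first term of the bound.

Every other contributing component has $k\ge2$ points and a spanning tree rooted in $\{g_i\ne0\}$. There are $\binom nkk^{k-1}\le(en)^k$ rooted trees on $k$ of the observations. Integrate out leaves until only the root and one neighbor remain. This shows that a given tree occurs, with its root in $\{g_i\ne0\}$, with probability at most $(\sup v)^{k-2}\int_{\{g_i\ne0\}}vf$. The sum over $k\ge2$ is a convergent geometric series and gives the second term.
\end{proof}

Suppose that these Hellinger distances are at most $1/2$. Suppose also that there are disjoint sets $G_i$ on which $\tau_\omega\le-u$ if $\omega_i=0$ and $\tau_\omega\ge u$ if $\omega_i=1$. For $x\in G_i$, the indicator $\one(x\in\widehat\Gamma)$ is a test of $\omega_i$. Total variation is at most the Hellinger distance, so the error probability of this test, averaged over $\omega$, is at least $1/4$. Integrating over $x$, as in Assouad's lemma, we obtain
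\begin{equation}\label{eq:assouad}
\Rn(\mathcal P)\gtrsim u\sum_i|G_i|
\end{equation}
for any model $\mathcal P$ that contains all the distributions \eqref{eq:mix} used in the mixtures.

We check smoothness with two elementary facts, valid for $0<r\le1$.
\begin{enumerate}
\item[(S1)] If the $k$th derivatives of $g$ are $O(r^{\beta-k})$ for $0\le k\le\lceil\beta\rceil$, then $g$ is $\beta$-smooth everywhere, and also smooth of every lower order. For $\|x-x_0\|\le r$ use Taylor's theorem, and otherwise bound each term separately.
\item[(S2)] If $|g|\lesssim r^\beta$ and $g$ vanishes within distance of order $r$ of $x_0$, then $g$ is $\beta$-smooth at $x_0$, with $g_{x_0}=0$.
\end{enumerate}
In each use below, the resulting smoothness constant does not depend on $c$.

Finally, we fix some smooth functions. Let $\varphi$ be supported in $(-1,1)^d$, with $\sum_{l\in\mathbb Z^d}\varphi(x-l)^2=1$. Let $\kappa_0^2+\kappa_1^2=1$ on $\mathbb R$, with $\kappa_1=0$ on $[-6,6]$ and $\kappa_0=0$ outside $[-7,7]$. Let $0\le\psi\le1$ equal one on $[-1/2,1/2]$ and zero outside $[-1,1]$. With $x^\circ$ the center of $\X$, put
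\[
z_1=\frac{\|x-x^\circ\|^2-1/16}{2d},\qquad z_k=x_k-\tfrac12\quad(k\ge2).
\]
These form a smooth chart near $(3/4,1/2,\ldots,1/2)$. The function $z_1$ vanishes on a sphere, where its gradient is nonzero, and it is bounded away from zero on the boundary of $\X$. For $j\in\{1,2\}$ with $j\le d$, take a grid of points $z^{(i)}$ with mesh $3h$ in a fixed piece of $\{z_1=\cdots=z_j=0\}$ inside the chart. The number of points is of order $h^{j-d}$. Let $\psi_i=\prod_k\psi\{(z_k-z_k^{(i)})/h\}$ in the chart, and $\psi_i=0$ elsewhere.

\subsection{Proof of Theorem \ref{thm:low1}}

\paragraph{Step 1: Construction.}
Let $t=\min\{t_n(\eta),r_n(\gamma,s')\}$ and $w=\eta\vee t^{1/(2s)}$. Since $2s>1$, we have $u\le w$. Since $t\ge n^{-\gamma/(2\gamma+d)}$, we have $h\ge n^{-1/d}$. Take $j=1$, $\tau_0=z_1$ and $g_i=\psi_i$. The family $\{\phi_l\}$ consists of
\begin{align*}
\text{the coarse functions }&\kappa_0(z_1/w)\,\varphi(x/\delta-l),&&\text{included if }nt^{d/(2s)}\le1,\\
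\text{the fine functions }&\kappa_1(z_1/w)\,\varphi(x/\delta'-l),&&\text{included if }nt^{d/(2s')}\le1 .
\end{align*}
The first condition implies the second.

\paragraph{Step 2: Membership in the model.}
By (S1), $\tau_\omega$ is $\gamma$-smooth everywhere. Because $\gamma>1$, the perturbation $4ug_\omega$ and its gradient tend to zero uniformly. So the gradient, margin and boundary conditions are inherited from $z_1$.

Both $\pi-1/2$ and $\mu_0=-b\sum_l(\lambda_l\phi_l+2a\phi_l^2)$ split into a coarse and a fine part. Whenever a part is present, its scale $\delta$ or $\delta'$ is at most $w$ and at most $n^{-1/d}\le h$. By (S1), the coarse parts are $\alpha$- and $\beta$-smooth everywhere, and the fine parts are $\alpha'$- and $\beta'$-smooth everywhere.

On $D(\eta)$ we have $|z_1|\le\eta+4u\le5w$. The fine parts vanish on $\{|z_1|\le6w\}$, and their sizes are of order at most $\bar a\le w^\alpha$ and $\bar b\le w^\beta$. By (S2), they are $\alpha$- and $\beta$-smooth at every point of $D(\eta)$. Hence all the distributions belong to $\Pnu(\eta)$.

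\paragraph{Step 3: Final bound.}
The inclusion rules and $u=ct$ make $n\sup v$ small when $c$ is small. The integrand in Lemma \ref{lem:hell} is $O\{N(t;s)\}$ on $\{|z_1|\le7w\}$ and $O\{N(t;s')\}$ elsewhere. Therefore
\[
\mathrm{Hel}^2(P_\omega,P_{\omega'})\lesssim c^2t^2\big\{N(t;s)\,h^{d-1}\min(h,w)+N(t;s')\,h^d\big\}\le2c^2 .
\]
The last inequality uses $t\le t_n(\eta)$ and $t\le r_n(\gamma,s')$. Take $G_i=\{\psi_i=1,\ -3u\le z_1\le-u\}$. Then $|G_i|\asymp uh^{d-1}$, and \eqref{eq:assouad} gives a lower bound of order $u^2$. \qed

\subsection{Proof of Proposition \ref{prop:collapse}}

Let $t=n^{-4s'/d}$ and $\eta\le u$. Take $\phi_l=\varphi(x/\delta'-l)$, so that $\sigma=1$. Evaluate $\kappa_0$ and $\kappa_1$ at $3z_1/u$, and set $\tau_0=z_1+4u\kappa_1^2$. In \eqref{eq:mix}, consider the two choices
\[
(a,b)=(\bar a\kappa_1,-\bar b\kappa_1)\qquad\text{and}\qquad(a,b)=(\bar a\kappa_0,\bar b\kappa_0).
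\]
Their CATEs are $z_1$ and $z_1+4u$. Since $2s'\le1$, we have $\delta'\le u$, and (S1) gives smoothness of orders $\alpha'$ and $\beta'$ everywhere. Under either choice, $a$ and $b$ vanish within distance of order $u$ of the corresponding band $D(\eta)$. Since $2s\le1$, we have $\bar a\le u^\alpha$ and $\bar b\le u^\beta$. So (S2) gives the required smoothness on the band.

By \eqref{eq:single}, the two mixtures have the same conditional law given the covariates whenever no two observations are linked. Their total variation distance is therefore $O(n^2\delta'^d)=O(c^{d/(2s')})$, which is at most $1/2$ for small $c$. On $\{-3u\le z_1\le-u\}$, the two CATEs have opposite signs and absolute values at least $u$. This set has volume of order $u$, so the argument for \eqref{eq:assouad} gives a lower bound of order $u^2$. \qed

\subsection{Proof of Theorem \ref{thm:low2}}

\paragraph{Step 1: Construction.}
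Let $j=2\xi$, $\eta\le u/2$ and $\Psi=z_1^2+\cdots+z_j^2$. The gradients of $z_1,\ldots,z_j$ are linearly independent on $\{\Psi=0\}$, so $|\{\Psi\le y\}|\lesssim y^\xi$. Take
\[
\tau_0=\Psi+u-4u\sum_i\psi_i,\qquad g_i=\psi_i\,\psi\{\Psi/(8u)\}.
\]
If $s\le1$ and $nt^{d/(2s)}\le1$, let $\phi_l=\varphi(x/\delta-l)$. Otherwise, and for the last statement of the theorem, take the empty family. In that case $\pi=1/2$ and $\mu_0=0$.

\paragraph{Step 2: Smoothness.}
If $\omega_i=1$, then on the support of $\psi_i$,
\[
\tau_\omega=\Psi+u-4u\psi_i\,[1-\psi\{\Psi/(8u)\}]\ge u,
\]
because the bracket vanishes unless $\Psi>4u$. Outside the supports of the $\psi_i$, we have $\tau_\omega=\Psi+u\ge u$. Hence $D(\eta)$ is contained in the supports of those $\psi_i$ with $\omega_i=0$.

It follows that $4ug_\omega$ vanishes within distance of order $h$ of $D(\eta)$. Since $u\le h^\gamma$, it is $\gamma$-smooth on $D(\eta)$ by (S2). The function $\tau_0$ is $\gamma$-smooth everywhere by (S1). Since $h\ge\sqrt u$, the $k$th derivatives of $g_\omega$ are $O(u^{-k/2})$. By (S1), $ug_\omega$ is $2$-smooth, and hence $\gamma'$-smooth, everywhere. When the family $\{\phi_l\}$ is not empty, $s\le1$ gives $\delta\le\sqrt u$. Then (S1) shows that $\pi$ and $\mu_0$ are $\alpha$- and $\beta$-smooth everywhere.

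\paragraph{Step 3: Margin and boundary conditions.}
We have $\tau_\omega\ge\Psi-3u$. For $y>u$, the set $\{|\tau_\omega|<y\}$ therefore lies in $\{\Psi\le4y\}$, which has volume $O(y^\xi)$.

For $y\le u$, the set lies in the supports with $\omega_i=0$, and on it $\sqrt\Psi\le2\sqrt u\le h/2$. There $\psi_i$ does not depend on $z_1,\ldots,z_j$. For fixed values of the other coordinates, the set is thus contained in $\{|z_1^2+\cdots+z_j^2-r|<y\}$ for some real $r$. For $j\in\{1,2\}$, this slice has $j$-dimensional measure $O(y^{j/2})$, uniformly in $r$. The margin condition follows. The boundary condition holds because $\tau_\omega\ge z_1^2$ on the boundary of $\X$.

\paragraph{Step 4: Final bound.}
The support of $g_i$ has volume $O(t^\xi h^{d-2\xi})=O(t^{d/\bar\gamma})$. By the choice of $t$, the integrand in Lemma \ref{lem:hell} is $O(t^{-2-d/\bar\gamma})$ in every case, and $n\sup v$ is small when $c$ is small. Hence $\mathrm{Hel}^2(P_\omega,P_{\omega'})\lesssim c^2$.

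Take $G_i=\{\psi_i=1,\ \Psi\le2u\}$. On this set, $\tau_\omega\le-u$ if $\omega_i=0$ and $\tau_\omega\ge u$ if $\omega_i=1$. Each $G_i$ has volume of order $u^\xi h^{d-j}$, and the number of these sets is of order $h^{j-d}$. So \eqref{eq:assouad} gives a lower bound of order $u^{1+\xi}$. \qed

\end{document}
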